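# Generic Activation Compression Has a Worst-Case Error Floor of Order 1/b² on Piecewise Smooth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation compressed training (ACT) saves memory by running the backward pass on compressed tensors. For smooth backward passes, GACT (Liu et al., 2022) bounds the error floor of ACT, the squared gradient norm that remains as the learning rate vanishes, by a quantity exponentially small in the bit width $b$. This paper determines how far the guarantee extends to operators with kinks, such as ReLU and clamp. The worst-case floor is of order $1/b^2$.

For every sufficiently large $b$ and every compressor with $b$ bits per entry, a network-independent decoder and mild relative accuracy, we construct a bounded-norm network of size polynomial in $b$. From an open set of initializations, and with sufficiently small learning rates, ACT on this network keeps a squared stationarity error of $\Omega(1/b^2)$ forever. Conversely, stochastic rounding attains $O(1/b^2)$, in a Goldstein-type measure, on graphs of smooth operators and ReLUs with bounded regularity constants and at most $2^b$ bounded context entries. Storing the ReLU masks exactly removes the $1/b^2$ term.

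## 1 Introduction

The tensors saved for back propagation take up much of the memory used to train a neural network. ACT keeps the forward pass exact and stores these tensors, called the *context*, in compressed form. Earlier systems treat each operator separately [2, 3, 4]. GACT [1] passes saved activations through a single compressor that does not know which operator will read them.

The theory of GACT rests on a Taylor expansion. If the backward pass has a bounded second derivative in the context, the floor is at most of the order of the squared compression variance [1, Prop. 1 and Thm. 1]. For $D$ bounded entries stored with $b$ bits each, this is $O(D^2 16^{-b})$.

However, this hypothesis excludes ReLU, whose backward pass is a step function. A footnote in [1] observes that a step function makes the gradient biased. One might still expect an exponentially small floor, because rounding can only corrupt the derivative of a unit that lies within about $2^{-b}$ of its kink.

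In this work, we show that this expectation is false and that better generic compressors cannot repair it. Some units can remain next to their kinks throughout training. Their wrong derivatives then drive a rotation of exponentially small radius, and $O(b)$ further parameters, coupled like a train of gears, carry it to unit scale. The gears lose only a polynomial factor. A multiscale energy estimate shows that no network with bounded constants can lose less. Our contributions are as follows:

- We prove an $\Omega(1/b^2)$ floor for every $b$-bit compressor with a network-independent decoder and relative error at most $b^{-5}$ per tensor. The encoder may use vector quantization, allocate bits adaptively, and know the network and the training history. For the quantizer of GACT, ordinary ReLUs already give this bound, with high probability over a very long horizon.
- We prove a matching $O(1/b^2)$ bound for graphs of smooth operators and ReLUs. Depth and width enter only through regularity constants and the compression error.
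- We show that with exact masks, the floor is again controlled by the bias of the smooth operators alone.

These are worst-case results for large $b$ and small learning rates. They limit what a general convergence theorem can say, and they do not predict failure on any particular benchmark.

## 2 Related Work

**Activation Compressed Training.** ActNN [2] obtains unbiased gradients by designing the context of each layer, including a one-bit mask for ReLU. AC-GC [3] derives error bounds operator by operator. Wei et al. [5] show that compressing nonlinear operators generally introduces bias, and they prove convergence when only linear operators are compressed. The closest result to ours is the generic theorem of GACT [1]. None of these works determines the floor caused by wrong masks.

**Nonsmooth Training.** Asymptotic convergence with exact derivatives is known for tame functions [7] and for the conservative fields computed by back propagation [6]. Goldstein stationarity is the usual finite-time criterion [8]. Chzhen and Schechtman [10] give dimension-dependent rates for subgradient descent on semialgebraic functions.

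Bolte et al. [9] show that an additive subgradient error $\epsilon$ leaves the iterates within $O(\epsilon^\rho)$ of the critical set, where $\rho$ depends on the semialgebraic objective. In our setting, an arbitrarily small storage error can change the gradient by a constant. Finite-precision effects at kinks are studied in [11, 12], and training with a rounded forward pass in [13]. Cycles of exact subgradient dynamics are known for pathological Lipschitz functions [14]. Our loss is piecewise linear, and its persistent motion is caused by compression.

**Analytical Tools.** Our upper bound borrows the scale-by-scale energy balance of Constantin, E and Titi [16]. Its key inequality is a discrete variant of the estimate for the Marcinkiewicz integral [15]. The lower bound uses standard ridge function approximation [18] and a counting argument. Its repeated frequency doubling recalls Telgarsky's construction [17], although here the doubling is done by the training dynamics at constant depth.

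## 3 Formulation

Throughout the paper, norms are Euclidean and logarithms have base two. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

### 3.1 Activation Compressed Training with Kinks

We consider a computational graph of smooth operators and ReLUs. For a datum $x$ and parameter $\theta$, collect all ReLU inputs in $z$ and their outputs in $a$:
$$z=F(\theta,a),\qquad a=z_+,\qquad \ell(x;\theta)=F_0(\theta,a).$$
The maps $F_0,F$ are continuously differentiable and may depend on $x$. Each $F_i$ uses only $\theta,a_1,\dots,a_{i-1}$. Clamps and maxima are included, since they can be written with ReLUs. The batch loss $\mathcal L(\theta)=\mathbb E_x\ell(x;\theta)$ is an average over a finite dataset.

A binary *mask* $m$ specifies the derivative used for each ReLU. Back propagation with this mask solves the triangular system
$$\lambda=\nabla_aF_0+(\partial_aF)^\top(m\odot\lambda),\qquad g(x;\theta,m)=\nabla_\theta F_0+(\partial_\theta F)^\top(m\odot\lambda).\tag{1}$$
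We measure the error of a mask by its *defect*
$$e(m,z)=z_+-m\odot z.$$
The $i$-th entry is $|z_i|$ if $m_i$ is wrong, and zero otherwise. If a mask is read from a compressed input, its defect is at most the compression error of that entry. The same holds for a compressed output, provided zero is reproduced exactly.

At iteration $t$, ACT draws a fresh datum $x_t$, compresses its context, and updates
$$\theta_{t+1}=\theta_t-\eta\,\tilde g_t.\tag{2}$$
Here $\tilde g_t$ is computed from the decompressed context. We write $m_t$ for the mask it uses, and $\mathbb E_t$ for expectation given the past.

Gradient norms need not be small near a nonsmooth minimum, so we use a Goldstein-type measure. Let $\mathcal G_\delta(\theta)$ be the convex hull of the vectors $\mathbb E\,g(x;\theta',m)$, where $\|\theta'-\theta\|\le\delta$ and $m$ is a random, data-dependent mask with $\mathbb E\|e(m,z(x;\theta'))\|^2\le\delta^2$. Define
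$$\|\nabla\mathcal L(\theta)\|_\delta:=\operatorname{dist}(0,\mathcal G_\delta(\theta)).$$
This quantity is nonincreasing in $\delta$. For a graph with no ReLUs and a Lipschitz gradient, it is within $O(\delta)$ of $\|\nabla\mathcal L(\theta)\|$. In general, $\mathcal G_\delta$ enlarges the conservative field of back propagation, whose convex hull contains the Clarke subdifferential [6]. Our lower bounds therefore also apply to ordinary Goldstein stationarity. Some enlargement is needed for an upper bound, since even exact back propagation has spurious fixed points.

### 3.2 Convergence with Wrong Masks

The backward pass can no longer be expanded in the compression error. We instead expand the loss in the parameter, keeping the mask fixed.

**Proposition 1.** *Fix $x,\theta,m$, and let $g,\lambda$ solve (1). Let $z',a'$ be the forward values at $\theta'$. Then*
$$\ell(x;\theta')-\ell(x;\theta)-\langle g,\theta'-\theta\rangle=\langle\lambda,\,e(m,z')-e(m,z)\rangle+\mathrm{rem},\tag{3}$$
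*where $\mathrm{rem}$ is the first-order Taylor remainder of $F_0+\langle m\odot\lambda,F\rangle$ from $(\theta,a)$ to $(\theta',a')$.*

The remainder involves only smooth operators and vanishes when they are affine. Controlling the defect term gives the following theorem.

**Theorem 1.** *Assume the following for every datum, on a convex set containing the iterates.*

**A1.** *$\mathcal L$ is $G$-Lipschitz and bounded below by $\mathcal L_*$, and $\|\tilde g_t\|\le G$.*

**A2.** *$z$ is $Z$-Lipschitz in $\theta$, and $\|\lambda\|\le\Lambda$ for every mask.*

**A3.** *$|\mathrm{rem}|\le\beta\|\theta'-\theta\|^2$ in (3), for every mask.*

**A4.** *$\mathbb E_t\|e(m_t,z(x_t;\theta_t))\|^2\le\varepsilon^2$ and $\|\mathbb E_t[\tilde g_t-g(x_t;\theta_t,m_t)]\|\le\varepsilon_{\rm sm}$.*

*Let $\zeta=\max(\eta,\varepsilon)$, $H=\log(1/\zeta)$ and $\delta=(1+G)\zeta^{1/4}$. If $H\ge64$ and $\eta T\ge1$, then*
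$$\min_{0\le t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|_\delta^2\le C\left(\frac{\mathcal L(\theta_0)-\mathcal L_*}{\eta T}+\varepsilon_{\rm sm}^2+\frac{Z^2\Lambda^2}{H^2}\right)+C'2^{-\sqrt H/4},$$
*where $C'$ depends only on $G,Z,\Lambda,\beta$.*

**Remark:** A4 separates the error $\varepsilon$ at the kinks from the bias $\varepsilon_{\rm sm}$ of the smooth operators. Two cases are of interest.

*Rounded masks.* Suppose that the constants in A1–A3 and the initial loss gap are $O(1)$. Suppose also that the context has at most $2^b$ entries, each of size $O(1)$ and each determining $O(1)$ masks, and that the backward pass with fixed masks is $O(1)$-Lipschitz in the context. Then $b$-bit stochastic rounding gives $\varepsilon,\varepsilon_{\rm sm}=O(2^{-b/2})$. For $\eta\le2^{-b}$ and $\eta T\ge b^2$, the bound is $O(1/b^2)$, at an exponentially small radius $\delta$.

*Exact masks.* If each mask is stored in a separate bit, then $\varepsilon=0$. As $\eta\to0$ and $\eta T\to\infty$, only $C\varepsilon_{\rm sm}^2$ remains. This is the form of the floor in [1, Thm. 1].

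## 4 Limits of Generic Compression

### 4.1 Lower Bound

We now show that no generic compressor improves the order $1/b^2$. We need two assumptions.

**Assumption Q1:** A context with $D$ entries in total is stored in at most $bD$ bits, including side information. The decoder is a function of these bits and the tensor shapes, fixed before the network is chosen.

**Assumption Q2:** Each tensor $h$ with $2^{-b^2}\le\|h\|\le2^{b^2}$ is reconstructed with error at most $b^{-5}\|h\|$.

Nothing else is assumed about the encoder. It may be randomized, encode all tensors jointly, and depend on the network and on all past iterations. Q2 asks for only $O(\log b)$ correct leading bits. Per-group stochastic rounding with a fixed group size meets it under any allocation that gives each tensor at least $C\log b$ bits per entry, with the group ranges stored to similar relative precision. As in GACT, the parameters of an operator, such as the bounds of a clamp, are not compressed.

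**Theorem 2.** *There are absolute constants $c,C,\delta_0,b_0>0$ such that the following holds for all integers $b\ge b_0$.*

*(i) For every decoder satisfying Q1, there are a network with one clamp layer and one ReLU layer, both saving their inputs, and a set $\Omega$ with nonempty interior, with the following property. Every run of (2) that starts in $\Omega$, satisfies Q2, and uses learning rates at most $2^{-Cb}$ obeys*
$$\|\nabla\mathcal L(\theta_t)\|_{\delta_0}^2\ge c/b^2\qquad\text{for all }t\ge0.$$

*(ii) Consider $b$-bit min–max stochastic rounding with any group size of at least three. There are a network with two ReLU layers, both saving their outputs, and such a set $\Omega$, for which the same bound holds for all $t\le T$ with probability at least $1-T2^{-b^7}$. Here the learning rates need only be at most $2^{-b}$.*

*Both networks have one datum, $O(b)$ trainable parameters feeding frozen layers, and $O(b^7)$ context entries. They satisfy A1–A3 on the whole parameter space, with $\beta=0$ and $G,Z,\Lambda,\sup|\mathcal L|\le C$.*

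**Remark:** The learning rate may vary between iterations. The proof also covers momentum: the update may use any weighted average of past gradients with mean age at most $A$, if the bound on the learning rate is divided by $1+A$. We make no claim about methods that use loss values or coordinatewise preconditioning.

On these networks $\varepsilon_{\rm sm}=0$. By Theorem 1, storing just the exact masks gives floor zero. Storing $b$ generic bits per entry gives floor $\Omega(1/b^2)$.

### 4.2 Constructing the Network

The network is built from two polynomials on $\mathbb R^4$. We first implement polynomials by ReLU layers in a way that tolerates wrong masks.

**Proposition 2.** *For each polynomial $P$ on $\mathbb R^4$ there is a constant $C_P$ with the following property. For every integer $n\ge1$, there is a layer of at most $C_Pn$ units,*
$$z_i(\xi)=\frac{\langle v_i,\xi\rangle-o_i}{\sqrt n},\qquad P_n(\xi)=\sum_i\frac{c_i}{\sqrt n}\,z_i(\xi)_+,$$
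*with $\|v_i\|=1$, $|o_i|\le3$, $|c_i|\le C_P$ and $\sup|P_n|\le C_P$. For $\|\xi\|\le2$, we have $1/C_P\le\|z(\xi)\|\le C_P$, and every mask satisfies*
$$\Big\|\frac1n\sum_ic_im_iv_i-\nabla P(\xi)\Big\|\le C_P\Big(\frac1n+\|e(m,z(\xi))\|^{2/3}\Big).$$

**Wheels.** Set $n=b^3$ and $M=b^7$. The integer $K=\Theta(b)$ is chosen later. The parameter is $\theta=(p_0,\dots,p_K)$, with each $p_j\in\mathbb R^2=\mathbb C$. Define
$$\rho_j=2^{j-K+1},\qquad \omega_j=\begin{cases}1,&j<K,\\K,&j=K,\end{cases}\qquad \xi_j=\frac{p_j}{\rho_j\sqrt{\omega_j}}=s_je^{\mathrm i\phi_j}.$$
Wheel $j$ will remain near the circle $s_j=1$.

**First layer.** Let $w=2\rho_0/\sqrt M$, and choose centers $\mu_{k,i}\in[-\frac12,\frac12]$ for $k\in\{1,2\}$ and $1\le i\le M$. The layer saves one tensor $h$ and computes
$$h_{k,i}=\mu_{k,i}+\frac{p_{0,k}}{\sqrt M},\qquad q_k=\frac1{\sqrt M}\sum_{i=1}^M\Big(\operatorname{clamp}(h_{k,i};\mu_{k,i}-w,\mu_{k,i}+w)-\mu_{k,i}\Big).$$
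When $s_0<2$, the forward pass gives $q=p_0$. The backward pass multiplies the gradient of $q_k$ by the fraction of the $M$ decoded entries that lie in their clamp intervals. We call those units *open*. The centers will be chosen so that no bit string opens many units.

**Second layer.** Let $\nu(\xi)=\xi(3-|\xi|^2)/2$, and define the real polynomials
$$U(\xi,\xi')=-\operatorname{Re}\big(\overline{\nu(\xi)}\,\nu(\xi')^2\big),\qquad V(\xi,\xi')=-\tfrac12\operatorname{Im}\big(\xi\,\overline{\xi'}\big).$$
The loss is
$$\mathcal L(\theta)=\frac1{\sqrt K}\Big(\rho_0V_n(\xi_0,q/\rho_0)+\sum_{j=0}^{K-1}\rho_jU_n(\xi_j,\xi_{j+1})\Big).\tag{4}$$
Each summand is a *block* of ReLUs with its own saved tensor. A block with prefactor $\rho_j$ has preactivations $\rho_jz_i$ and output weights $c_i/\sqrt{Kn}$.

The intuition is as follows. The polynomial $V$ vanishes when $q=p_0$. Once the gradient through $q$ is lost, its other partial derivative turns wheel $0$ like a motor. The polynomial $U$ makes each wheel turn at half the frequency of its predecessor. Bounded weight norms allow a force of order $K^{-1/2}$ per gear. Shared among $K$ wheels, it produces a speed of order $K^{-3/2}$. The last wheel is $\sqrt K$ times larger, so its speed, and hence its gradient, is of order $1/K$.

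## 5 Conclusion

For networks with kinks and bounded regularity constants, the worst-case small-step floor of generic, accurate $b$-bit compression is of order $1/b^2$. Stochastic rounding attains this order, and neither vector quantization nor adaptive bit allocation improves it. Giving the backward pass exact masks does. Whether a comparable floor arises from standard random initializations remains open.

## A Proof of Theorems

### A.1 Proposition 1: The Defect Identity

Hold $m\odot\lambda$ fixed. By (1), the function $F_0+\langle m\odot\lambda,F\rangle$ has gradient $(g,\lambda)$ at $(\theta,a)$. Hence
$$\ell(x;\theta')-\ell(x;\theta)+\langle m\odot\lambda,z'-z\rangle=\langle g,\theta'-\theta\rangle+\langle\lambda,a'-a\rangle+\mathrm{rem}.$$
Rearranging gives (3). ∎

### A.2 Theorem 1: Convergence with Wrong Masks

The following lemma bounds the effect of a kink, summed over all time scales.

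**Lemma A.** *Let $y,\varphi$ be real sequences on $\mathbb Z$, with $\varphi\ge0$. Put $y'_t=|y_{t+1}-y_t|$ and $W_{st}=|y_s|\,\mathbb I(|y_s|\le2|y_s-y_t|)$. Then*
$$\sum_{s\ne t}\frac{\varphi_tW_{st}}{(s-t)^2}\le C\|\varphi\|_{\ell^2}\|y'\|_{\ell^2}.$$

*Proof.* Let $\mathcal Mf(s)=\sup_{r\ge0}(2r+1)^{-1}\sum_{|i-s|\le r}|f_i|$. The Hardy–Littlewood maximal inequality [15] states that $\|\mathcal Mf\|_{\ell^2}\le C\|f\|_{\ell^2}$.

Fix $s$, and let $r\ge1$ be the distance to the nearest $t\ne s$ with $|y_s|\le2|y_s-y_t|$. If there is none, $s$ contributes nothing. Otherwise,
$$|y_s|\le2\sum_{|i-s|\le r}y'_i\le6r\,\mathcal My'(s).$$
Splitting into the ranges $2^kr\le|t-s|<2^{k+1}r$ gives
$$\sum_{|t-s|\ge r}\frac{\varphi_t}{(s-t)^2}\le\sum_{k\ge0}\frac{2^{k+2}r}{4^kr^2}\,\mathcal M\varphi(s)=\frac8r\,\mathcal M\varphi(s).$$
The full sum is thus at most $48\sum_s\mathcal My'(s)\,\mathcal M\varphi(s)$. Apply Cauchy–Schwarz and the maximal inequality. ∎

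*Proof of Theorem 1.* Write $\Gamma=Z\Lambda$ and $\bar g_t=\mathbb E_tg(x_t;\theta_t,m_t)$. Extend $\theta_t$ as a constant before time $0$ and after time $T$. Set $\tilde g_t=\bar g_t=0$ for $t\notin[0,T)$.

**Step 1: energy at each scale.** For $n=2^j$, define
$$u_t^j=\frac1n\sum_{i=0}^{n-1}\tilde g_{t+i}=\frac{\theta_t-\theta_{t+n}}{n\eta},\qquad \bar u_t^j=\frac1n\sum_{i=0}^{n-1}\bar g_{t+i},\qquad S_j=\frac1T\sum_{t\in\mathbb Z}\mathbb E\|u_t^j\|^2.$$
By convexity, $S_{j+1}\le S_j\le G^2$. The difference $\tilde g_t-\bar g_t$ is a martingale difference with second moment at most $G^2$, plus a vector of norm at most $\varepsilon_{\rm sm}$. Therefore
$$\frac1T\sum_t\mathbb E\|u_t^j-\bar u_t^j\|^2\le\frac{2G^2}n+2\varepsilon_{\rm sm}^2.\tag{5}$$

For $0\le t<T$, let $R(t,s)=\mathcal L(\theta_s)-\mathcal L(\theta_t)-\langle\bar g_t,\theta_s-\theta_t\rangle$. Then
$$\sum_t\langle\bar u_t^j,u_t^j\rangle=\frac1{n^2\eta}\sum_{i=0}^{n-1}\sum_{t=0}^{T-1}\Big(\mathcal L(\theta_{t-i})-\mathcal L(\theta_{t-i+n})-R(t,t-i)+R(t,t-i+n)\Big).$$
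For each $i$, the loss terms telescope, and A1 bounds their sum by $n(\mathcal L(\theta_0)-\mathcal L_*+n\eta G^2)$. Using $\|u\|^2\le2\langle\bar u,u\rangle+\|u-\bar u\|^2$ and $\eta T\ge1$, we obtain
$$S_j\le\frac{2(\mathcal L(\theta_0)-\mathcal L_*)}{\eta T}+2G^2\Big(n\eta+\frac1n\Big)+2\varepsilon_{\rm sm}^2+\frac2{Tn^2\eta}\sum_{t=0}^{T-1}\sum_{0<|s-t|\le n}\mathbb E|R(t,s)|.\tag{6}$$

**Step 2: comparison with a smoothed trajectory.** Fix a level $k\le j$ and a realization of the trajectory. For each datum $x$, put
$$z_t=z(x;\theta_t),\qquad y_t=z\Big(x;\,2^{-k}\sum_{i=0}^{2^k-1}\theta_{t+i}\Big).$$
By A1 and A2,
$$\|y_t-z_t\|\le ZG2^k\eta,\qquad\|y_{t+1}-y_t\|\le Z\eta\|u_t^k\|.$$

Define $W_{st}$ from $y$ coordinatewise, as in Lemma A. In a coordinate with $|y_s|>2|y_s-y_t|$, the two values have the same sign and $|y_s|\le2|y_t|$. Thus every mask satisfies $e(m,y_s)\le W_{st}+2e(m,y_t)$ coordinatewise. Since $e(m,\cdot)$ is coordinatewise 1-Lipschitz,
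$$e(m,z_s)\le W_{st}+2e(m,z_t)+2|z_t-y_t|+|z_s-y_s|.$$

With the trajectory held fixed, average (3) over an independent draw $(x,m)$ from the conditional law used at iteration $t$. Let $\varphi_t(x)$ be the mean of the vector $|\lambda|$ given $x$, so that $\|\varphi_t(x)\|\le\Lambda$. Set $\varphi_t=0$ outside $[0,T)$. For $|s-t|\le n$, A3 and A4 give
$$|R(t,s)|\le\mathbb E_x\langle\varphi_t,W_{st}\rangle+3\Lambda\varepsilon+3\Gamma G2^k\eta+\beta G^2(n\eta)^2.\tag{7}$$

The first term does not depend on $n$, and the sum of $n^{-2}$ over dyadic $n\ge|s-t|$ is at most $\frac43(s-t)^{-2}$. Its contribution to (6), summed over all levels, is therefore at most
$$\frac C{T\eta}\,\mathbb E\,\mathbb E_x\sum_{s\ne t}\frac{\langle\varphi_t,W_{st}\rangle}{(s-t)^2}\le\frac C{T\eta}\,\Lambda\sqrt T\cdot Z\eta\sqrt{TS_k}=C\Gamma\sqrt{S_k}.\tag{8}$$
Here we applied Lemma A in each coordinate, followed by Cauchy–Schwarz and Jensen's inequality.

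**Step 3: iteration over scales.** Call a level $j$ *admissible* if $\zeta^{3/4}\le2^j\eta\le\zeta^{1/4}$. These levels form an interval of length at least $H/2-2$. At such a level, $n\eta$, $1/n$ and $\varepsilon/(n\eta)$ are all at most $\zeta^{1/4}$.

Let $r=\lfloor\sqrt H/4\rfloor$, and suppose that $k$ and $k+r+q$ are admissible, where $q\ge1$. Average (6) over $j=k+r+1,\dots,k+r+q$. For these levels $2^k/n\le2^{-r}$. By (7), (8) and monotonicity,
$$S_{k+r+q}\le\frac{C\Gamma\sqrt{S_k}}q+E\le\frac{S_k}8+\frac{C\Gamma^2}{q^2}+E,\tag{9}$$
where
$$E=\frac{2(\mathcal L(\theta_0)-\mathcal L_*)}{\eta T}+2\varepsilon_{\rm sm}^2+C'2^{-\sqrt H/4}.$$

Let $J=j_0$ be the largest admissible level. For $0\le i<r$, set $q_i=\lceil2^{-i}H/8\rceil$ and $j_{i+1}=j_i-r-q_i$. The total descent is at most $r^2+r+H/4\le H/2-2$, so all these levels are admissible. Iterating (9) yields
$$S_J\le8^{-r}G^2+\sum_{i<r}8^{-i}\Big(\frac{C4^i\Gamma^2}{H^2}+E\Big)\le8^{-r}G^2+\frac{C\Gamma^2}{H^2}+2E.$$

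Finally, $\bar u_t^J\in\mathcal G_\delta(\theta_t)$ for $0\le t\le T-2^J$, because the parameter moves by at most $G\zeta^{1/4}$ within the window and $\varepsilon\le\delta$. There are at least $T/2$ such times. Averaging $\|\bar u\|^2\le2\|u\|^2+2\|u-\bar u\|^2$ over them and using (5) proves the theorem. ∎

### A.3 Proposition 2: Implementing a Polynomial

By polarization, powers of linear forms span the homogeneous polynomials of each degree. Hence $P$ is a finite sum of terms $f(\langle v,\xi\rangle)$, with $\|v\|=1$ and $f$ a univariate polynomial. It suffices to treat one term.

Modify $f$ outside $[-2,2]$ so that it is smooth and supported in $(-3,3)$. Set $o_i=-3+i/n$ and use the units $1\le i\le6n$, with $v_i=v$ and $c_i=n(f'(o_i)-f'(o_{i-1}))$. These coefficients are bounded. The resulting piecewise linear function has slope $f'(o_i)$ just after the knot $o_i$. It is zero to the left of $-3$ and constant to the right of $3$, so it is bounded. The bounds on $\|z\|$ follow because the knots are equally spaced in $[-3,3]$.

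Let $u=\langle v,\xi\rangle$. With the mask $m_i=\mathbb I(u>o_i)$, the sum $\frac1n\sum_ic_im_i$ telescopes to $f'(u)+O(1/n)$.

Suppose now that $k\ge4$ of these mask entries are changed. At most $k/2+1$ knots lie within $k/(4n)$ of $u$, so at least $k/4$ changed knots lie farther away. Hence $\|e\|^2\ge(k/4n)^3$. For every $k\ge0$, it follows that $k/n\le4/n+4\|e\|^{2/3}$. Changing $k$ entries changes the sum by $O(k/n)$, which proves the claim. ∎

### A.4 An Invariant Region

For $0\le j<K$, define the twist $\alpha_j=\phi_j-2\phi_{j+1}$ and the tension $\tau_j=\sin\alpha_j$. Set $\tau_{-1}=\frac12$ and $\tau_K=0$. For a sequence $d$ indexed by $-1,\dots,K$, let
$$(\mathcal Dd)_j=\frac{d_{j-1}-d_j}{\omega_j}+\frac{d_{j+1}-d_j}{\omega_{j+1}},\qquad0\le j<K.$$
Put $X_j=j+1$ for $j<K$ and $X_K=2K$, so that $X_j-X_{j-1}=\omega_j$. Define
$$\tau_j^*=\frac12-\frac{X_j}{4K},\qquad B_j=\frac{X_j(2K-X_j)}{16K^2}+\begin{cases}0,&j=-1,\\1/24,&j=0,\\1/16,&j\ge1.\end{cases}$$
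Direct computation gives $\mathcal D\tau^*=0$, $0\le B_j\le\frac18$, and
$$(\mathcal DB)_j\le-\frac1{48}\quad(j=0,1),\qquad(\mathcal DB)_j\le-\frac1{8K^2}\quad(2\le j<K).\tag{10}$$

Given $\gamma\in(0,\frac1{100}]$, let $\sigma_0=\sqrt\gamma$ and $\sigma_j=b^{-5/2}$ for $j\ge1$. Define
$$\Omega=\big\{\theta:\ |s_j-1|\le\sigma_j\text{ for }0\le j\le K;\quad\cos\alpha_j>0\text{ and }|\tau_j-\tau_j^*|\le B_j\text{ for }0\le j<K\big\}.$$
The twists can be prescribed independently, so $\Omega$ has nonempty interior. On $\Omega$, we have $\frac18\le\tau_j\le\frac58$ and $\cos\alpha_j\ge\frac34$ for $0\le j<K$.

**Lemma B.** *There is an absolute constant $\gamma\in(0,\frac1{100}]$ such that the following holds for all large $b$ and all $3\le K\le4b/\gamma$. Suppose that a step of ACT starts in $\Omega$ and satisfies:*

*(a) at most $\gamma M$ first-layer units are open;*

*(b) each block with prefactor $\rho_j$ has a defect of norm at most $\rho_jb^{-9/2}$;*

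*(c) $\eta\le2^{-K}b^{-3}$.*

*Then the step ends in $\Omega$.*

*Proof.* All implied constants are independent of $\gamma$, $b$ and $K$. We choose $\gamma$ small first and then $b$ large. A superscript $+$ denotes the value after the step.

Let $\eta_j=\eta/(\rho_j\sqrt K)$, so that $\eta_j\le b^{-3}$ and $\eta_{j+1}=\eta_j/2$. By (4), (b) and Proposition 2,
$$\xi_j^+=\xi_j+\frac{\eta_j}{\omega_j}f_j,$$
where
$$\begin{aligned}f_0&=-\nabla_1U(\xi_0,\xi_1)+\tfrac{\mathrm i}2\xi_0+O(\gamma),\\f_j&=-\nabla_1U(\xi_j,\xi_{j+1})-\tfrac12\nabla_2U(\xi_{j-1},\xi_j)+O(b^{-3})\qquad(j\ge1).\end{aligned}\tag{11}$$
The first term is absent for $j=K$. For $f_0$, we used $-\nabla_1V(\xi_0,\xi_0)=\mathrm i\xi_0/2$, together with (a), which multiplies each coordinate of the gradient through $q$ by at most $\gamma$. In polar coordinates,
$$U(\xi_j,\xi_{j+1})=-\nu(s_j)\,\nu(s_{j+1})^2\cos\alpha_j.\tag{12}$$

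*Radii.* Apart from the error term, the radial component of $f_j$ is
$$\tfrac32(1-s_j^2)\Big(\nu(s_{j+1})^2\cos\alpha_j+\nu(s_{j-1})\nu(s_j)\cos\alpha_{j-1}\Big),$$
with the nonexistent summand omitted at $j=0$ and $j=K$. On $\Omega$, this equals $-k_j(s_j-1)$ for some $1\le k_j\le C$.

Write $\kappa=\eta_j/\omega_j$. The errors in (11), and the second-order error $O(\kappa^2)$ in the radius, together contribute at most $\kappa\sigma_j$ when $\gamma$ is small and $b$ is large. Hence
$$|s_j^+-1|\le(1-\kappa k_j)\sigma_j+\kappa\sigma_j\le\sigma_j.$$

*Angles.* Let $\chi_0=\chi_1=\sqrt\gamma$, and $\chi_j=b^{-5/2}$ for $j\ge2$. The tangential components of (11), computed from (12), give
$$\phi_j^+-\phi_j=\frac{\eta_j}{\omega_j}\big(\tau_{j-1}-\tau_j+O(\chi_j)\big).$$
Let $d=\tau-\tau^*$, so that $d_{-1}=d_K=0$. Put $\kappa_j=\eta_j\cos\alpha_j$. Since $2\eta_{j+1}=\eta_j$ and $\mathcal D\tau^*=0$,
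$$d_j^+=d_j+\kappa_j(\mathcal Dd)_j+\kappa_jO(\chi_j).$$
The first two terms form a convex combination of $d_{j-1},d_j,d_{j+1}$, because $0\le\kappa_j\le\frac12$. Therefore
$$|d_j^+|\le B_j+\kappa_j\big((\mathcal DB)_j+C\chi_j\big).$$
By (10), this is at most $B_j$ once $C\sqrt\gamma\le1/48$ and $Cb^{-5/2}\le1/(8K^2)$. The latter holds for large $b$ because $K\le4b/\gamma$. Finally, each twist changes by $O(b^{-3})$, so its cosine stays positive. ∎

The lemma extends to the averaged updates in the remark after Theorem 2. Suppose all earlier iterates lie in $\Omega$ and their gradients satisfy (a) and (b). If $\eta$ bounds the learning rates, each $\xi_j$ moves by $O(\eta/\rho_0)$ per step. The main terms of (11) are Lipschitz, so averaging gradients of mean age $A$ adds an error $O(A\eta/\rho_0)$. This is $O(b^{-3})$ when $(1+A)\eta\le2^{-K}b^{-3}$, and (11) remains valid.

### A.5 Theorem 2: The Lower Bound

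**No point of $\Omega$ is nearly stationary.** Let $\theta\in\Omega$ and $\|\theta'-\theta\|\le\delta_0$. The parameter $p_K$ enters only the last block, whose prefactor is $\rho_{K-1}=1$. The arguments of this block change by at most $\delta_0$ from $\theta$ to $\theta'$. The masks allowed in $\mathcal G_{\delta_0}$ satisfy $\mathbb E\|e\|^{2/3}\le\delta_0^{2/3}$. By Proposition 2, the $p_K$ component of every element of $\mathcal G_{\delta_0}(\theta)$ is therefore
$$\frac1{2K}\Big(\nabla_2U(\xi_{K-1},\xi_K)+O(b^{-3}+\delta_0^{2/3})\Big).$$
By (12), the component of $\nabla_2U$ along the unit vector $-\mathrm ie^{\mathrm i\phi_K}$ is $2\tau_{K-1}+O(b^{-5/2})$, and $2\tau_{K-1}\ge\frac14$. For a small absolute $\delta_0$ and large $b$, we conclude that
$$\|\nabla\mathcal L(\theta)\|_{\delta_0}\ge\frac1{16K}\qquad\text{on }\Omega.\tag{13}$$

**Regularity constants.** Write each clamp as a difference of two ReLUs. The linear maps into and out of the first layer have norm $O(1)$. Each block has $O(n)$ rows of norm at most $n^{-1/2}$, and each wheel feeds at most two blocks. The second-layer matrix therefore has norm $O(1)$. The output vector has $O(Kn)$ entries of size $O((Kn)^{-1/2})$.

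Thus $G,Z,\Lambda=O(1)$ for all masks. All other operators are affine with frozen weights, so $\beta=0$ and $\varepsilon_{\rm sm}=0$. The loss is bounded because $U_n$, $V_n$ and $\sum_j\rho_j$ are bounded.

**Part (i).** Take $K=\lceil(3b+3)/\gamma\rceil$. This fixes all tensor shapes, and $D=2M+O(Kb^3)\le3M$ for large $b$. By Q1, the decoder has at most $2^{3bM}$ possible outputs.

Draw the centers $\mu_{k,i}$ independently and uniformly from $[-\frac12,\frac12]$. For a fixed decoder output, the units are open independently, each with probability at most $2w\le2^{-K}$. Take a union bound over decoder outputs and over subsets of units. The probability that some output opens at least $\gamma M$ units is at most
$$2^{3bM}\cdot2^{2M}\cdot2^{-K\gamma M}\le2^{-M}<1.$$
Fix centers for which this event fails. Condition (a) then holds for every bit string, whatever the encoder does.

On $\Omega$, a block with prefactor $\rho_j$ saves a tensor of norm $\Theta(\rho_j)$, which lies in the range covered by Q2. Its defect thus has norm $O(\rho_jb^{-5})$, giving (b). Condition (c) holds when $\eta\le2^{-5b/\gamma}$. By Lemma B, all iterates remain in $\Omega$, and (13) proves (i).

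**Part (ii).** Take $K=b-\lceil3\log b\rceil$, so that $\eta\le2^{-b}$ implies (c). Replace the first layer by
$$a_{k,i}=\Big(w+\frac{p_{0,k}}{\sqrt M}\Big)_+,\qquad q_k=\frac1{\sqrt M}\sum_i(a_{k,i}-w).$$
On $\Omega$, we again have $q=p_0$, and the regularity constants remain $O(1)$. Call a unit open if its decoded output is positive. Lemma B and (13) apply unchanged.

Place two constant units, with outputs $0$ and $1$, in each quantization group of this tensor. Its rounding grid then has spacing $1/(2^b-1)$. Since $0<a_{k,i}<2w$, the $2M$ nonconstant units are open independently, each with probability at most
$$2w\,2^b\le\frac{16}{\sqrt b}\le2^{-3/\gamma}$$
for large $b$. Given the past, (a) therefore fails with probability at most $2^{2M}2^{-3M}=2^{-M}$.

In the second layer, min–max rounding reproduces zero outputs exactly. A mask can be wrong only if its activation is below one grid step, which is $O(\rho_j2^{-b}/\sqrt n)$. Each block thus has defect norm $O(\rho_j2^{-b})$, and (b) always holds. Lemma B, a union bound over $T$ steps, and (13) prove (ii). ∎
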